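# Lower bounds on analytic solutions for joint blind source separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Analytic methods for joint blind source separation (JBSS) replace iteration by a few eigendecompositions, but on noisy data they need not reach the optimum that iterative methods seek. We determine how large the eigendecompositions must be to reach it exactly. An analytic solution of order $D$ may use any bounded number of arithmetic operations, comparisons, radicals, and eigenvalue problems of size at most $D$. For $N\ge2$ sources and $K\ge3$ datasets, the least order that minimizes the orthogonally constrained joint covariance block diagonalization cost for almost every covariance is $2^{\Theta(KN^2)}$. For two sources it is exactly $2^{K-1}(2^K-K)$. The lower bounds extend to Gaussian independent vector analysis, and to the orthogonally constrained sum of any continuous contrast that is, to second order, a positively weighted sum of squared correlations. Deflationary use of such a contrast, as in SSQCOR and GENVAR, needs order at least $\binom{2K-2}{K-1}$. The bounds concern exact optimization and use no complexity assumption.**

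***Index Terms*—Joint Blind Source Separation, Independent Vector Analysis, Multiset Canonical Correlation Analysis, Galois Groups.**

## I. INTRODUCTION

Joint blind source separation (JBSS) demixes $K$ datasets of $N$ sources each, grouping sources that depend on one another across datasets into source component vectors (SCVs). For two datasets, canonical correlation analysis does this with one $N\times N$ singular value decomposition (SVD) [1]. For more datasets, the main second-order methods are iterative. They include Gaussian independent vector analysis (IVA-G) [2], generalized joint diagonalization [3], and the SSQCOR and GENVAR variants of multiset canonical correlation analysis (MCCA) [4].

Gabrielson, Akhonda, Lehmann and Adali [5] gave an analytic alternative, analytic cross-correlation minimization (ACCM), built on one eigendecomposition of size $NK$. They begin with the joint covariance block diagonalization (JCBD) cost and replace it by a surrogate. They state, without a formal proof, that JCBD, SSQCOR and GENVAR cannot be solved analytically. This leaves open whether a cleverer sequence of eigendecompositions, perhaps of moderately larger matrices, could optimize the original costs.

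We settle this question for $K\ge3$ and $N\ge2$. To minimize the orthogonally constrained JCBD cost exactly for almost every input, eigenvalue problems of size $2^{\Theta(KN^2)}$ are necessary and sufficient. Thus a third dataset raises the required size from at most $N$ to $2^{\Theta(N^2)}$. The lower bound also holds for IVA-G, and for every orthogonally constrained cost that sums a nondegenerate contrast (Section II.A) over the SCVs. The main step shows that three datasets can simulate a trace of three matrices, whose exponentially many critical points can be permuted freely.

Section II defines the costs and the model of computation. Section III relates analytic solutions to critical values. Section IV gives the constructions, and Section V proves the two theorems. Section VI reviews related work, Section VII discusses scope, and Section VIII concludes.

## II. JBSS Problem Formulation

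### A. Cost functions

The input is a positive definite covariance of $K$ pre-whitened datasets. Its diagonal blocks are identities, so it is specified by $B=(B^{[k,l]})_{k<l}$, with $B^{[k,l]}\in\mathbb R^{N\times N}$. "Almost every" refers to Lebesgue measure on $B$.

Let $W=(W^{[1]},\dots,W^{[K]})$ be demixing matrices with unit rows. The $n$th estimated SCV has a correlation matrix $C_n$ with off-diagonal entries
$$r_n^{[k,l]}=\big(W^{[k]}B^{[k,l]}W^{[l]\top}\big)_{nn}.$$
For orthogonal $W^{[k]}$, the JCBD cost of [5] equals $2\sum_{k<l}\|B^{[k,l]}\|_F^2-2F(W,B)$, where
$$F(W,B)=\sum_{k<l}\sum_{n=1}^N\big(r_n^{[k,l]}\big)^2. \tag{1}$$
We always take JCBD with this constraint, and write $v(B)$ for the maximum of $F$.

A *nondegenerate contrast* is a continuous function $\psi$ of a positive definite correlation matrix such that
$$\psi(I+R)=\psi(I)+\sum_{k<l}\omega_{kl}R_{kl}^2+o(\|R\|^2),\qquad \omega_{kl}>0. \tag{2}$$
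This holds for every $C^2$ function that ignores the signs of the sources and has a positive definite Hessian at $I$.

The *symmetric problem* maximizes $\sum_n\psi(C_n)$ over orthogonal $W^{[k]}$. The *deflationary problem* maximizes $\psi(C_1)$ over unit vectors. The first stages of SSQCOR and GENVAR are the deflationary problems for $\psi=\|\cdot\|_F^2$ and $\psi=-\det$. Finally, IVA-G maximizes
$$\prod_k(\det W^{[k]})^2\Big/\prod_n\det C_n \tag{3}$$
without an orthogonality constraint.

### B. Analytic solutions

An *analytic solution of order $D$* is a finite decision tree, of any size, for the given $N$ and $K$. Each node does one of the following:

1. It performs an arithmetic operation on inputs, real constants or earlier values.
2. It branches on a sign.
3. It returns the real and imaginary parts of the roots, in lexicographic order, of a nonzero polynomial with previously computed coefficients. The polynomial has degree at most $D$, or has the form $z^m-a$ with $m$ arbitrary.

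This combines the radical and root computation trees of [6]. It includes linear solves of any size, as well as eigendecompositions, SVDs and polar factors of size at most $D$. ACCM has order $NK$.

All computed values are semialgebraic functions of the input. Hence, off the zero set of a nonzero polynomial, the path through the tree is locally constant and the values are *Nash*, meaning real-analytic and algebraic [7].

## III. Critical Values of the JCBD Cost

### A. Galois groups and limits

For a Nash function $g(u)$, let $\mathrm{Gal}(g)$ be the Galois group of its minimal polynomial over $\mathbb C(u)$. A *section* of a group is a quotient of a subgroup. We say that $g$ *involves* the alternating group $\mathrm{Alt}_d$ if that group is a section of $\mathrm{Gal}(g)$. Part (a) below is standard; compare [8].

**Lemma 1 (order bound):** Let $g$ be Nash on a ball $U$ and involve $\mathrm{Alt}_d$, with $d\ge5$. Then $D\ge d$ if a solution of order $D$, following one path with Nash values, computes either

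(a) $g$ on $U$, or

(b) a function $h$ on $U\times(0,\varepsilon_0)$ with $h(u,\varepsilon)\to g(u)$ as $\varepsilon\to0$.

*Proof:* (a) The computed values lie in a tower of fields, each step adjoining a radical or a root of degree at most $D$. Real and imaginary parts only require adjoining the conjugate root as well. The Galois group of the normal closure therefore has a subnormal series whose factors are cyclic or embed in $\mathrm{Sym}_D$. The nonabelian simple group $\mathrm{Alt}_d$ must be a section of one factor, so $D\ge d$.

(b) Let $H(u,\varepsilon,z)$ be the irreducible polynomial of $h$. It is not divisible by $\varepsilon$, so $H(u,0,z)$ is nonzero, and it vanishes at $z=g(u)$.

Extend the $\varepsilon$-adic valuation to the splitting field of $H$. By Gauss's lemma, $H(u,0,z)$ splits in the residue field. That field is Galois over $\mathbb C(u)$, and its group is a quotient of the decomposition subgroup [9, Ch. I, §7]. Thus $\mathrm{Gal}(g)$ is a section of $\mathrm{Gal}(h)$, and (a) applies to $h$. ∎

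### B. Regular critical points

We now allow complex $B$ and $W\in SO(N,\mathbb C)^K$ in (1). Put $\tilde B^{[k,l]}=W^{[k]}B^{[k,l]}W^{[l]\top}$. The derivative of $F$ along $\dot W^{[k]}=X^{[k]}W^{[k]}$, with $X^{[k]}$ skew, is
$$2\sum_{k<l}\sum_{m\ne n}\tilde B^{[k,l]}_{mn}\Big(r_n^{[k,l]}X^{[k]}_{nm}-r_m^{[k,l]}X^{[l]}_{nm}\Big). \tag{4}$$
Call $(W,B)$ *regular* if all the brackets in (4) vanish only for $X=0$. This is a Zariski open condition on $r$. Two rules help to check it:

- If $(r_m^{[k,l]})^2\ne(r_n^{[k,l]})^2$, then $X^{[k]}_{nm}=X^{[l]}_{nm}=0$ is forced.
- If $r_n^{[k,l]}\neq0$ for all $n$, then $X^{[k]}=0$ and $X^{[l]}=0$ force each other.

For fixed $W$ and regular $r$, criticality is a linear system of full rank in the off-diagonal entries of $\tilde B$. The set $\mathcal Z$ of regular critical pairs is therefore a vector bundle over an irreducible base. It is smooth and irreducible, and has the same dimension as the space of $B$.

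**Lemma 2 (the value polynomial):** There is an irreducible polynomial $P(B,z)$ with $P(B,F)=0$ on $\mathcal Z$ and $P(B,v(B))=0$. It has $\deg_zP\le4^{KN^2}$. A solution of order $\max(N,\deg_zP)$ maximizes $F$ for almost every $B$.

*Proof:* Off a semialgebraic set of lower dimension, choose a locally Nash maximizer $W(B)\in SO(N)^K$. Fix $B$ and a real array $e$ shaped like $r$, and put
$$E^{[k,l]}=W^{[k]\top}\mathrm{diag}(e^{[k,l]})W^{[l]}.$$
Then $v(B+tE)\ge\|r+te\|^2$, with equality at $t=0$.

Let $r(t)$ denote the optimal correlations at $B+tE$. By criticality,
$$\tfrac{d}{dt}v(B+tE)=2\langle r(t),\,e+O(t^2)\rangle,$$
because small rotations change the diagonal of a diagonal matrix only at second order. Comparing second derivatives gives $\langle r'(0),e\rangle\ge\|e\|^2$. So $B\mapsto r$ is a submersion. For almost every $B$, the optimal squared correlations are thus distinct and nonzero, and $(W(B),B)\in\mathcal Z$.

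It follows that $\mathcal Z$ dominates the space of $B$, with finite generic fibers. The closure of its image under $(B,F)$ is an irreducible hypersurface $P=0$, which contains the graph of $v$. For generic $B$, the regular critical points are isolated solutions of $KN^2$ equations of degree at most four. Bézout's theorem gives the degree bound.

For almost every $B$, the roots of $P(B,\cdot)$ are simple. At the root $v$, the array $-\nabla_BP/\partial_zP=\nabla v$ has blocks $2W^{[k]\top}\mathrm{diag}(r^{[k,l]})W^{[l]}$. The SVDs of the blocks $(1,l)$, matched by their left singular vectors, give $W$ up to signs and a common permutation. Try this at every real root and return the best orthogonal candidate. ∎

### C. Shuffling critical values

A holomorphic family $\Phi(x;u)$ *shuffles $d$ values* if there are a parameter $u_0$, a finite set $\Sigma$ of nondegenerate critical points of $\Phi(\cdot;u_0)$ divided into $d$ classes, and finitely many loops at $u_0$, such that:

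1. Points in different classes have different critical values.
2. Along each loop the points stay nondegenerate and return to $\Sigma$, with classes going to classes.
3. The resulting permutations of the classes generate a group containing $\mathrm{Alt}_d$.

A shuffle of $F$ is *regular* if some point of $\Sigma$ is regular.

We say that $G$ *degenerates to* $\Phi$ if, locally uniformly as $\varepsilon\to0$,
$$a_\varepsilon\,G\big(\chi_\varepsilon(x,y);\,\pi_\varepsilon(u)\big)+b_\varepsilon(u)\longrightarrow\Phi(x;u)+q(y).$$
Here $a_\varepsilon\ne0$, the maps $\chi_\varepsilon$ are local changes of coordinates, $\pi_\varepsilon$ and $b_\varepsilon$ are holomorphic, and $q$ is a nondegenerate quadratic form.

**Lemma 3 (transfer):**

(a) If $F$ has a regular shuffle of $d$ values, then $v$ involves $\mathrm{Alt}_d$ on every ball where it is Nash.

(b) If $G$ degenerates to $\Phi$ and $\Phi$ shuffles $d$ values, then so does $G$.

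(c) A regular shuffle of $F$ for $(N,K)$ gives one of the same size for $(N+1,K)$ and for $(N,K+1)$.

*Proof:* (a) The orbit of a regular point meets every class. Its critical values, as germs at $u_0$, are roots of $P$ by analytic continuation. The loops act by automorphisms on the field that these germs generate over $\mathbb C(B)$. This group of automorphisms is a section of the Galois group of $P$. It maps onto the group permuting the classes, since different classes have different germs.

(b) The paths of critical points are compact and nondegenerate, and the derivatives converge. For small $\varepsilon$, the implicit function theorem gives unique nearby paths near $y=0$. Their endpoints are permuted in the same way, and different values stay different.

(c) To add a source, use $B^{[k,l]}\oplus s$ and $\exp(Z^{[k]}/s)(W^{[k]}\oplus1)$. Here $Z^{[k]}$ is skew, is supported on the last row and column, and has last column $z_k$. As $s\to\infty$, the old correlations change by $O(1/s)$, and the new squared correlation is
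$$s^2-z_k^\top z_k-z_l^\top z_l+o(1).$$

To add a dataset, use $B^{[1,K+1]}=sI$, set the other new blocks to zero, and put $W^{[K+1]}=\exp(Z/s)W^{[1]}$ with $Z$ skew. This adds $Ns^2+\operatorname{tr}Z^2+o(1)$ to $F$.

Both constructions are degenerations. They preserve regularity by openness and the two rules. ∎

## IV. Families with Many Shuffled Values

We use the standard normal form of a *fold* [10]. Suppose that the Hessian at a critical point has a kernel spanned by $\xi$, and that the third derivative along $\xi$ is nonzero. Suppose also that the covector $d_u(\partial_\xi\Phi)$ is nonzero. Locally the family is then $y^3/3-t(u)y$, plus a nondegenerate quadratic form in the other variables and a function of $u$. The hypersurface $t=0$ has that covector as its normal. A small loop around it exchanges two critical points, whose difference is asymptotically parallel to $\xi$.

### A. Two sources

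Identify $\mathbb R^2$ with $\mathbb C$. Let $B^{[k,l]}$ act as $\zeta\mapsto a\zeta+b\bar\zeta$, and let $W^{[k]}$ have rows $e^{i\theta_k}$ and $ie^{i\theta_k}$. The two correlations are
$$\operatorname{Re}(ae^{i(\theta_l-\theta_k)})\pm\operatorname{Re}(be^{-i(\theta_k+\theta_l)}).$$
With $z_k=e^{2i\theta_k}$, their squares sum to
$$|a|^2+|b|^2+\operatorname{Re}\big(a^2z_l/z_k+b^2/(z_kz_l)\big). \tag{5}$$

Up to a term depending only on $B$, $F$ is thus a Laurent polynomial $f_c(z)=\sum_{\alpha\in\Delta}c_\alpha z^\alpha$. Its exponents form the root system $\Delta=\mathsf D_K$. When every $b$ is zero, they form $\mathsf A_{K-1}$. We regard $f_c$ as a function on the complex torus whose character lattice is generated by $\Delta$.

**Lemma 4 (root systems):** Let $K\ge3$. For generic complex $c$, the function $f_c$ has $d$ critical points, where
$$d=2^{K-1}(2^K-K)\ \text{ for }\mathsf D_K,\qquad d=\binom{2K-2}{K-1}\ \text{ for }\mathsf A_{K-1}.$$
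They are nondegenerate, their values are distinct, and their monodromy group is $\mathrm{Sym}_d$.

*Proof:* Kouchnirenko's theorem [11] applies when the origin is interior to the Newton polytope and no restriction of $f_c$ to a proper face has a critical point in the torus. It says that the number of critical points, with multiplicity, is the normalized lattice volume of the polytope. For each face, the condition holds off a hypersurface in that face's coefficients.

For $\mathsf D_K$ the polytope is $\{\|x\|_\infty\le1,\ \|x\|_1\le2\}$. It has volume $2^K(2^K-K)/K!$, and the lattice has index two in $\mathbb Z^K$. The volume for $\mathsf A_{K-1}$ is given in [12].

With $\gamma_\alpha=c_\alpha z^\alpha$, criticality reads $\sum\gamma_\alpha\alpha=0$. The critical variety is therefore smooth and irreducible of dimension $|\Delta|$, and generic critical points are nondegenerate. Their values are distinct because the derivative of a critical value in $c_\alpha$ is $z^\alpha$.

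Let $\rho$ be the rank of $\Delta$. For a torus point $y\ne1$, put
$$V_y=\{\eta\in\mathbb C^\rho:\ \alpha\mapsto y^\alpha\langle\alpha,\eta\rangle\text{ is linear on }\Delta\}.$$
For $\eta\in V_y$, comparing $\alpha$ and $-\alpha$ gives $y^{2\alpha}=1$ whenever $\langle\alpha,\eta\rangle\ne0$. If $\eta\neq0$, these roots span, because $\Delta$ is irreducible. So $V_y=0$ for all but finitely many $y$.

Also $V_y\ne\mathbb C^\rho$. Otherwise each triple of roots $\alpha,\beta,\alpha+\beta$ would have $y^\alpha=y^\beta=y^{\alpha+\beta}$. Every root lies in such a triple, so this would force $y=1$.

Requiring both $z$ and $zy$ to be critical imposes $2\rho-\dim V_y$ linear conditions on $c$. The triples $(z,y,c)$ with $V_y=0$ form an irreducible variety of dimension $|\Delta|$. The others have smaller dimension. The monodromy group is therefore 2-transitive.

It remains to find a transposition. Criticality involves only the odd part of $\alpha\mapsto\gamma_\alpha$. The Hessian in logarithmic coordinates, $\sum\gamma_\alpha\alpha\alpha^\top$, involves only the even part and ranges over all symmetric matrices. So the degenerate critical points form an irreducible variety. At its generic point the kernel is spanned by a generic vector $\xi$. The third derivative $\sum\gamma_\alpha\langle\alpha,\xi\rangle^3$ is generically nonzero, since $\langle\alpha,\xi\rangle^3$ is odd but not linear on $\Delta$.

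These folds lie over an irreducible hypersurface $\mathcal D$ with normal $(z^\alpha\langle\alpha,\xi\rangle)_\alpha$. By dimension, every degenerate point over a generic point of $\mathcal D$ is such a generic fold. Two of them, at $z$ and $zy$, would put a generic vector in $V_y$. So there is only one.

Finally, $\mathcal D$ is invariant under $c_\alpha\leftrightarrow c_{-\alpha}$. A proper face is disjoint from its negative, so the equation of $\mathcal D$ cannot involve only the coefficients of one proper face. Kouchnirenko's theorem thus applies at a generic point of $\mathcal D$, where there are one double and $d-2$ simple critical points. A small loop gives a transposition, and a 2-transitive group containing one is $\mathrm{Sym}_d$. ∎

In (5), $a,\bar a,b,\bar b$ extend to independent linear coordinates on complex $B$, and the $c_\alpha$ are multiples of their squares. This covering is abelian, so commutators of loops in $c$ lift to loops in $B$. They generate $\mathrm{Alt}_d$.

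Take a generic real base point, and let the classes be the fibers of the finite covering of the torus by $SO(2,\mathbb C)^K$. The maximizer is regular by the proof of Lemma 2. Hence, for $N=2$, $F$ has a regular shuffle of $2^{K-1}(2^K-K)$ values.

### B. A criterion for cubic families

Let $f$ be a nonzero cubic form on $\mathbb C^m$, with Hessian $T(x)$. Let $\mathcal Q$ be a linear space of symmetric matrices containing $I$, and consider
$$\Phi(x;Q,u)=f(x)+\tfrac12x^\top Qx+u^\top x,\qquad Q\in\mathcal Q,\ u\in\mathbb C^m. \tag{6}$$
Call a vector $\delta$ *full* if $\mathcal Q\delta=\mathbb C^m$.

**Lemma 5 (cubic families):** Assume that

(i) some $Q+T(x)$ has a one-dimensional kernel spanned by a full vector, and

(ii) for some $(Q,u)$ there are distinct nondegenerate critical points $x_0,\dots,x_M$ with $x_0-x_i$ full for $1\le i\le M$.

Then $\Phi$ shuffles $M+1$ values.

*Proof:* The points $x\pm\delta/2$ are critical for a common $u$ exactly when $(Q+T(x))\delta=0$. The solutions $(x,Q,\delta)$ with $\delta$ full form a vector bundle $\mathcal Y$ over the full vectors. Since $\mathcal Y$ is irreducible, the ordered pairs of critical points with full difference form one monodromy orbit. We show that one such pair is transposed while all other critical points stay fixed.

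By (i), at a generic point of $\mathcal Y$ the kernel of $Q+T(x)$ is spanned by $\delta$. Thus $\mathcal Y$ projects to an irreducible hypersurface in the space of $(x,Q)$, which parametrizes all critical points. The vector $\delta$ is generic, so $f(\delta)\ne0$ and $\delta^\top\delta\ne0$. We obtain folds over an irreducible hypersurface $\mathcal D$ of parameters, with normal
$$(\dot Q,\dot u)\longmapsto\delta^\top(\dot Qx+\dot u). \tag{7}$$

Near a generic point of $\mathcal D$, choose coordinates $(s,t)$ with $\mathcal D=\{t=0\}$. Any branch $x'$ of critical points, and its value $g$, have Puiseux expansions in $t$ with coefficients holomorphic in $s$. Moreover,
$$dg=\tfrac12x'^\top(dQ)\,x'+x'^\top du.$$

Suppose that $x'$ is unbounded. Then the least nonzero exponent $\mu$ of $g$ is below $1$, and $t^{1-\mu}dg$ tends to a nonzero multiple of $dt$, hence of (7). The $u$ component shows that $t^{1-\mu}x'$ tends to a nonzero multiple of $\delta$. The component along $\dot Q=I$ shows that $t^{1-\mu}x'^\top x'$ is bounded. Together these give $\delta^\top\delta=0$, a contradiction.

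Every branch therefore tends to a critical point $x'(s)$ over $\mathcal D$. Suppose its Hessian has a kernel vector $\eta\ne0$. Differentiating the critical equation along $\mathcal D$ gives $\eta^\top(\dot Qx'+\dot u)=0$ on the tangent space. Comparison with (7) gives $\eta\parallel\delta$ and $\delta^\top\dot Q(x'-x)=0$ for all $\dot Q\in\mathcal Q$. Since $\delta$ is full, $x'=x$.

So all branches except the two at the fold have nondegenerate limits. A small loop transposes just those two, and their difference is full. By conjugation, every pair with full difference is transposed by some loop.

Condition (ii) persists at nearby generic parameters. There the transpositions $(x_0\,x_i)$ generate $\mathrm{Sym}_{M+1}$, and the values are distinct because $\nabla_ug=x'$. ∎

### C. A trace of three matrices

Fix $p\ge3$ and $J\ge1$. The variables are matrices $X_1^j,X_2^j,X_3^j$ for $1\le j\le J$, with rows and columns indexed by $0,\dots,p$. Take
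$$f=\sum_j\operatorname{tr}(X_1^jX_2^jX_3^j).$$
Let $\mathcal Q$ be spanned by the quadratic forms
$$\operatorname{tr}(X^\top SX),\qquad\operatorname{tr}(XSX^\top),\qquad\big((X_1^j)_{00}+(X_1^{j+1})_{00}\big)^2, \tag{8}$$
where $X$ is any of the $3J$ matrices, $S$ is symmetric, and $j<J$.

**Lemma 6 (the trace family):** This family (6) shuffles more than $2^{J\binom{p-1}2}$ values.

*Proof:* If a real square matrix $\delta$ has distinct nonzero singular values, then $S\delta+\delta S'$ ranges over all matrices as $S,S'$ range over symmetric ones. Indeed, after an SVD, the entries $(a,b)$ and $(b,a)$ form a system with determinant $\sigma_b^2-\sigma_a^2$. So a real vector is full if each of its $3J$ blocks has distinct nonzero singular values.

*Condition (i).* Let $\pi_1=\pi_2$ be the identity, and let $\pi_3(a)=a+1\bmod(p+1)$. The form $\sum(\pi_i(a)-b)(X_i^j)_{ab}^2$ defines a diagonal $Q_0\in\mathcal Q$. Its kernel consists of the coordinates $(X_i^j)_{a,\pi_i(a)}$.

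Let $Q_1$ be the sum of the last forms in (8), and let $\mathbf 1$ be the all-ones vector. Compress $Q_1+T(\mathbf 1)$ to $\ker Q_0$. The result is nonnegative and irreducible. Indeed, $T(\mathbf 1)$ links
$$(X_1)_{aa},\quad(X_2)_{aa},\quad(X_3)_{a,a+1},\quad(X_1)_{a+1,a+1}$$
in succession, and $Q_1$ links consecutive values of $j$.

Choose a positive vector $\nu$ on this kernel with distinct entries. Each kernel coordinate has its own row in its block. So by adding diagonal forms from (8) to $Q_1$, we can make the compression annihilate $\nu$. By the Perron–Frobenius theorem, zero is then a simple eigenvalue of the compression.

For small real $t\neq0$, the matrix $Q_0+tQ_1+T(t\mathbf 1)$ therefore has a simple eigenvalue whose eigenvector is close to $\nu$, hence full. Subtracting that eigenvalue times $I$ proves (i).

*Condition (ii).* Give the last forms in (8) coefficient zero, so that each $j$ can be treated separately. Write $t=a+b-p$ and $L=p+1$, and put
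$$\alpha(a,b)=t^2-(b-p)^2+p^2/3+L(b-a),\qquad\beta(a,b)=2t(t-L)+1.$$
Direct expansion gives
$$\alpha(a,b)+\alpha(b,c)+\alpha(c,a)=(a+b+c-p)^2. \tag{9}$$
Weights with this property come from Strassen's degeneration of the matrix multiplication tensor [13].

The difference $\beta-2\alpha$ depends only on $b$, so the form $\sum\varepsilon^{\beta-2\alpha}(X_i)_{ab}^2$ belongs to $\mathcal Q$. We take it as the quadratic term. Note that $\beta\ge1$ for $t\le0$, and $\beta\le-1$ for $t\ge1$. Substitute
$$(X_i)_{ab}=\begin{cases}\varepsilon^{\alpha}\,x_{i,ab},&t\le0,\\ \varepsilon^{\alpha-\beta/2}\,y_{i,ab},&t\ge1,\end{cases}$$
and take the linear term to be $-\sum x_{i,ab}$. By (9), as $\varepsilon\downarrow0$ the function tends to
$$\sum_{a+b+c=p}\big(x_{1,ab}\,x_{2,bc}\,x_{3,ca}-x_{1,ab}-x_{2,bc}-x_{3,ca}\big)+\sum y_{i,ab}^2 .$$

Each $x$ variable occurs in exactly one bracket, and each bracket has the nondegenerate critical points $\pm(1,1,1)$. For small $\varepsilon$, every assignment of signs to the triples $(a,b,c)$ thus gives a real nondegenerate critical point.

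Let $x_0$ have all signs positive. Compare it with any point whose signs are negative wherever $abc=0$. There are $\binom{p-1}2$ free signs for each $j$, hence $2^{J\binom{p-1}2}$ such points.

After reversing its rows, each block of the difference has the form $D_1(2I+o(1))D_2$, because the factor $\varepsilon^{t^2}$ suppresses all entries with $t\ne0$. Here
$$D_1=\mathrm{diag}\big(\varepsilon^{L(b-p)}\big),\qquad D_2=\mathrm{diag}\big(\varepsilon^{Lb-(b-p)^2+p^2/3}\big).$$
Both sequences of exponents increase strictly with $b$. So the largest minor of each size is the leading principal one. The singular values are therefore comparable to the diagonal entries of $D_1D_2$, which are distinct powers of $\varepsilon$. The difference is full for small $\varepsilon$, and Lemma 5 applies. ∎

### D. Simulating the trace with three datasets

**Lemma 7 (embedding):** For $N=6(p+1)$ and $K=3J$, $F$ has a regular shuffle of more than $2^{J\binom{p-1}2}$ values.

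*Proof:* We use two successive degenerations.

*Step 1: tying the datasets.* Divide the datasets into $J$ triples. Give the three pairs in triple $j$ the blocks $sI+A_{j,h}$, for $h=1,2,3$, with $A_{j,h}$ symmetric. Put $W^{[k]}=\exp(Z^{[k]}/s)W_j$, where $Z^{[k]}$ is skew and vanishes for the first dataset of the triple.

For a pair $(k,l)$ carrying $A$, write $A'=W_jAW_j^\top$. Then
$$r_m=s+A'_{mm}+s^{-1}\Big[Z^{[k]}A'-A'Z^{[l]}+\tfrac12(Z^{[k]}-Z^{[l]})^2\Big]_{mm}+O(s^{-2}).$$
A skew matrix times a symmetric one has trace zero, so
$$\sum_mr_m^2=Ns^2+2s\operatorname{tr}A+\sum_m(A'_{mm})^2+\operatorname{tr}(Z^{[k]}-Z^{[l]})^2+O(s^{-1}).$$
The total form in $Z$ is negative definite on real matrices. As $s\to\infty$, $F$ therefore degenerates to
$$G=\sum_{j,h,m}(W_jA_{j,h}W_j^\top)_{mm}^2+\sum_{(k,l)}\sum_m(W_{j(k)}B^{[k,l]}W_{j(l)}^\top)_{mm}^2, \tag{10}$$
where the second sum is over pairs in different triples.

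*Step 2: coordinates and data.* Fix $j$ and drop it from the notation. Index the sources by $(i,\pm,a)$, with $i\in\mathbb Z_3$ and $0\le a\le p$. Indices with the same $i$ form a *part*, and $(i,+,a)$ and $(i,-,a)$ are *partners*.

Let $R$ rotate each partner plane by $45^\circ$, and write $W=e^YRe^X$. Here $Y$ is skew and supported within parts, while $X$ is skew and supported between parts. These are local coordinates at $R$. Scale them as follows:

- The block of $X$ with rows $(i,+)$ and columns $(i+1,+)$ is $\varepsilon^6X_i$.
- The other independent entries of $X$ have scale $\varepsilon^9$.
- The entries of $Y$ between partners have scale $\varepsilon^9$, and its other entries have scale $\varepsilon^5$.

Let $\mathbf g_1,\mathbf g_2,\mathbf g_3\in\mathbb R^2$ be unit vectors at mutual angles $120^\circ$, and let $\Omega$ be a quarter turn. We write $\mathbf g_m$ for the vector of the part containing source $m$. Regard $\mathbf A=(A_1,A_2)$ as a matrix with entries in $\mathbb C^2$, with the bilinear dot product, and set
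$$\mathbf A=\mathbf E+\varepsilon^6\mathbf S+\varepsilon^{12}\mathbf U,\qquad A_3=\varepsilon^4R^\top\mathrm{diag}(1,\dots,N)R.$$
The three terms of $\mathbf A$ are:

- $\mathbf E$ is diagonal, with entries $\mathbf e_m=\Omega\mathbf g_i$ on $(i,+)$ and $\mathbf e_m=2\mathbf g_i-\Omega\mathbf g_i$ on $(i,-)$.
- $\mathbf S$ is block diagonal, with a free symmetric block $\mathbf S_i$ on $(i,+)$ and $-\mathbf S_i$ on $(i,-)$.
- $\mathbf U$ is symmetric, with free blocks $\mathbf U_i$ in the positions of the $X_i$.

*Step 3: expansion.* Put $\mathbf A'=W\mathbf AW^\top$. Up to a constant, the contribution of $\mathbf A$ to (10) is
$$2\sum_m\mathbf g_m\cdot\mathbf A'_{mm}+\sum_m(\mathbf A'_{mm}-\mathbf g_m)\cdot(\mathbf A'_{mm}-\mathbf g_m). \tag{11}$$

The first sum does not depend on $e^YR$, which preserves the trace of each part. Apart from the factor $2$, the contribution of $\mathbf E$ to it is $\sum_{m,n}(\mathbf g_m\cdot\mathbf e_n)(e^X)_{mn}^2$. This equals a constant plus
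$$-\sum_{m<n}(\mathbf g_m-\mathbf g_n)\cdot(\mathbf e_m-\mathbf e_n)X_{mn}^2+\sum_{m,n,l}(\mathbf g_m\cdot\mathbf e_n)X_{mn}X_{nl}X_{lm}+O(\varepsilon^{24}).$$
Between different parts, the coefficient $(\mathbf g_m-\mathbf g_n)\cdot(\mathbf e_m-\mathbf e_n)$ is $0$ for two plus indices, $6$ for two minus indices, and $3\pm\sqrt3$ otherwise. At order $\varepsilon^{18}$ we thus get
$$6(\mathbf g_1\cdot\Omega\mathbf g_2)\operatorname{tr}(X_1X_2X_3),$$
whose coefficient is nonzero, plus a nondegenerate form in the other entries of $X$.

Up to constants and higher orders, $\mathbf S$ and $\mathbf U$ contribute $\varepsilon^{18}$ times
$$\sum_i(\mathbf g_{i+1}-\mathbf g_i)\cdot\Big[\operatorname{tr}(X_i^\top\mathbf S_iX_i)-\operatorname{tr}(X_i\mathbf S_{i+1}X_i^\top)-2\operatorname{tr}(\mathbf U_i^\top X_i)\Big].$$
The two vectors $\mathbf g_{i\pm1}-\mathbf g_i$ are independent. This expression therefore supplies every linear term, and every combination of the first two kinds of forms in (8).

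For the second sum in (11), note that $R(\mathbf E+\varepsilon^6\mathbf S)R^\top$ has diagonal entries exactly $\mathbf g_m$. Conjugation by $e^X$ changes the blocks within parts by $O(\varepsilon^{12})$. If $m'$ is the partner of $m$, it follows that
$$\mathbf A'_{mm}-\mathbf g_m=\pm2Y_{mm'}(\Omega\mathbf g_m-\mathbf g_m)+O(\varepsilon^{10}).$$
So the second sum is $8\sum_mY_{mm'}^2+O(\varepsilon^{19})$. At order $\varepsilon^{18}$ it is nondegenerate in the partner entries of $Y$.

Since $WR^\top=I+Y+O(\varepsilon^6)$, the matrix $A_3$ contributes a constant plus
$$-\varepsilon^8\sum_{m\ne n}(m-n)^2Y_{mn}^2+O(\varepsilon^{19}).$$
At order $\varepsilon^{18}$ this is nondegenerate in the remaining entries of $Y$.

*Step 4: coupling the triples.* Let $H$ be the symmetric matrix with ones in the two positions joining $(1,+,0)$ to $(2,+,0)$, and zeros elsewhere. At these two indices and their partners, the diagonal entries of $W_jHW_{j+1}^\top$ are
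$$\pm\tfrac12\varepsilon^6\big((X_1^j)_{00}+(X_1^{j+1})_{00}\big)+o(\varepsilon^6).$$
Its other diagonal entries are $o(\varepsilon^6)$.

Give two pairs of datasets joining triples $j$ and $j+1$ the blocks $\varepsilon^3\mu H$, with $\mu=(\tau_j+1)/2$ and $\mu=\sqrt{-1}\,(\tau_j-1)/2$. Set all other blocks between triples to zero. The two values of $\mu^2$ sum to $\tau_j$. At order $\varepsilon^{18}$ this supplies the last form in (8), with an arbitrary coefficient $\tau_j$.

Thus $G$ degenerates to the family of Lemma 6. Apply Lemma 3(b) twice, first fixing a small $\varepsilon$ and then a large $s$. Within each triple all correlations are nonzero. On the pair carrying $A_3$ they are $s+\varepsilon^4(m+o(1))$, so their squares are distinct. The two rules of Section III.B show that the shuffle is regular. ∎

## V. Results

For $N\ge2$ and $K\ge3$, define
$$d(N,K)=\max\Big\{2^{K-1}(2^K-K),\ \ 2^{\lfloor K/3\rfloor\binom{\lfloor N/6\rfloor-2}{2}}\Big\},$$
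omitting the second term when $N<24$. Then $d(N,K)\ge2^{cKN^2}$ for an absolute constant $c>0$. The first term gives this for $N<24$, and the second for $N\ge24$.

**Theorem 1 (order of JCBD):** Let $N\ge2$ and $K\ge3$. Let $D^*(N,K)$ be the least order of an analytic solution that exactly minimizes the orthogonally constrained JCBD cost for almost every input. Then
$$d(N,K)\le D^*(N,K)\le4^{KN^2},\qquad D^*(2,K)=2^{K-1}(2^K-K).$$
Moreover, a solution of order below $d(N,K)$ fails to return a minimizer for almost every input.

*Proof:* By Section IV.A, Lemma 7 and Lemma 3(c), $F$ has a regular shuffle of at least $d(N,K)$ values. By Lemma 3(a), $v$ involves $\mathrm{Alt}_{d(N,K)}$ on every ball where it is Nash.

The inputs on which a given solution returns a minimizer form a semialgebraic set. If this set has positive measure, it contains a ball on which the path is constant and all values are Nash. Evaluating (1) at the output computes $v$ there. Lemma 1(a) then gives order at least $d(N,K)$.

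The upper bounds follow from Lemma 2. For $N=2$, Lemma 4 gives $\deg_zP\le2^{K-1}(2^K-K)$. ∎

**Theorem 2 (other costs):** Let $N\ge2$ and $K\ge3$, and let $\psi$ be a nondegenerate contrast. An analytic solution that returns an exact global optimizer for almost every input has order at least

(a) $d(N,K)$, for the symmetric problem of $\psi$;

(b) $d(N,K)$, for IVA-G;

(c) $\binom{2K-2}{K-1}$, for the deflationary problem of $\psi$, and in particular for SSQCOR and GENVAR.

*Proof:* Run the solution on
$$B^{[k,l]}=\varepsilon\,\omega_{kl}^{-1/2}\big(B_0^{[k,l]}+\varepsilon B_1^{[k,l]}\big),$$
with $\omega_{kl}=1$ in (b). The parameters are $u=(B_0,B_1)$. The array $B_1$ is free, and so is $B_0$ in (a) and (b). In (c), $B_0^{[k,l]}$ acts as multiplication by $a_{kl}\in\mathbb C$ on the first two coordinates, and as zero on the others.

The path is locally constant and the values are Nash off the zero set of some polynomial $\varepsilon^jq(u,\varepsilon)$, with $q(u,0)\not\equiv0$. Choose $U\times(0,\varepsilon_0)$ avoiding this set, with $\varepsilon_0$ small enough that the covariance is positive definite. Because $B_1$ is free, the input map is a submersion. The output $W_\varepsilon$ is therefore optimal almost everywhere on this product, and everywhere by continuity.

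(a) By (2), the objective is a constant plus $\varepsilon^2(F(W,B_0)+o(1))$, uniformly in $W$. Hence $F(W_\varepsilon,B_0)\to v(B_0)$. After shrinking $U$, the limit is Nash and involves $\mathrm{Alt}_{d(N,K)}$, so Lemma 1(b) applies.

(b) Uniformly over invertible matrices with unit rows, the logarithm of (3) is
$$\sum_k\log(\det W^{[k]})^2+\varepsilon^2F(W,B_0)+O(\varepsilon^3).$$
By Hadamard's inequality the first sum is nonpositive, and it vanishes only for orthogonal matrices. Compare $W_\varepsilon$ with an orthogonal maximizer of $F$. This shows that the first sum is $O(\varepsilon^2)$ at $W_\varepsilon$, and that $F(W_\varepsilon,B_0)\ge v(B_0)-O(\varepsilon)$. All limit points of $W_\varepsilon$ are thus orthogonal, and again $F(W_\varepsilon,B_0)\to v(B_0)$. We conclude as in (a).

(c) Let $F_1$ be the $n=1$ part of (1). As in (a), $F_1(W_\varepsilon,B_0)$ tends to the maximum of $F_1(\cdot,B_0)$. This function is convex in each demixing vector and depends only on its first two coordinates. Its maximum is therefore attained at unit vectors in that plane.

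There $F_1$ is the sum of half the expressions (5), with $b=0$. Up to a polynomial in the parameters, the limit is a critical value of the $\mathsf A_{K-1}$ family. By Lemma 4 and the abelian covering argument following it, the limit involves $\mathrm{Alt}_d$ with $d=\binom{2K-2}{K-1}$. Lemma 1(b) completes the proof. ∎

Table 1 evaluates the bounds. Its middle rows are the problem sizes used in the experiments of [5].

*Table 1. Order used by ACCM, and order needed for exact optimization.*

| $(N,K)$ | ACCM | JCBD, IVA-G | SSQCOR, GENVAR |
|---|---|---|---|
| $(2,3)$ | 6 | $\ge20$ | $\ge6$ |
| $(4,10)$ | 40 | $\ge519{,}168$ | $\ge48{,}620$ |
| $(20,200)$ | 4,000 | $>10^{120}$ | $>10^{118}$ |
| $(120,3)$ | 360 | $\ge2^{153}$ | $\ge6$ |

## VI. Relationship to Other Work

### A. Hardness and critical points in multiset analysis

Rupnik et al. [14] proved that the sum-of-correlations problem, with a separate norm constraint for each dataset, is NP-hard. That result concerns running time, whereas our bounds allow any bounded number of steps.

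Friedman and Hoşten [15] counted the critical points of two-set canonical correlation analysis, and gave numerical counts for small problems with heterogeneous quadratic forms. A count alone cannot bound the order. Two-set analysis has many critical points, yet one SVD produces them all.

### B. Galois-theoretic lower bounds

Galois theory was applied to geometric optimization by Bajaj [16], and to bounds on root degree in graph drawing by Bannister et al. [6]. The closest framework to ours is the Galois width of Duff [8]. We know of no earlier bound of this kind for JBSS costs.

Lemma 4 follows Harris's method of combining 2-transitivity with a transposition [17]. Its type $\mathsf A$ count also appears as the root count of the Kuramoto equations [18]. Esterov's theorem on generic sparse systems [19] does not directly give its Galois group, because the gradient equations share their coefficients.

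## VII. Discussion

The theorems concern exact optimization. They do not limit approximation or statistical efficiency. They are also consistent with exact recovery by ACCM from a noiseless model covariance, since such covariances form a null set when $K\ge3$.

Some assumption like (2) is needed. The MCCA variants MAXVAR and MINVAR have analytic solutions, and their contrasts are not differentiable at the identity. The eigenvector cost of [5] is not a sum of contrasts either, and Theorem 2 makes no claim about it.

For JCBD with $N>2$, our bounds match only up to a constant factor in the exponent. We do not claim matching upper bounds for the costs in Theorem 2.

## VIII. Conclusion

With at least two sources and three datasets, exact analytic minimization of the orthogonally constrained JCBD cost has order $2^{\Theta(KN^2)}$. The same lower bound holds for IVA-G and for the symmetric problem of every nondegenerate contrast. No refinement of ACCM that uses a bounded number of eigendecompositions of polynomial size can therefore optimize these costs exactly in general.
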